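# Optimal Bayes Factors under Quasi-sparseness: Disjunct Support Dirichlet Process Priors for High-Dimensional Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression coefficient is practically relevant if its magnitude exceeds a threshold $\delta$. Andrade and Fukumizu (2019) showed that disjunct support spike and slab priors give exponentially growing Bayes factors for relevance when the number $d$ of covariates is fixed. We determine the best possible growth when $d$ may far exceed the sample size $n$ and no coefficient need be zero. One prior attains it, with a Dirichlet process as spike and another as slab.

We assume independent Gaussian covariates, Gaussian noise with a known lower bound on its variance, and growth conditions that allow $\log d\le n^a$ and $\|\beta\|_2\le n^{1-4a}$ for $0<a<1/4$. For every such $\beta$, each log Bayes factor equals an entropy increment up to $o(n)$. No valid permutation-symmetric method does better, even if it is told the unordered values of the other coefficients.

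When the associated Fisher information is of order $n$, a margin of order $\sqrt{\log(nd)/n}$ around $\delta$ suffices to recover the relevant set. Outside a vanishing set of noise levels, the growth is then optimal to first order for all margins of larger order. Under the same conditions, a coefficient given its own continuous prior satisfies an efficient Bernstein–von Mises theorem.

The growth results extend to sparse precision matrices if the coefficients are randomly ordered and $d\le n^{2-a}$. For independent covariates, $d/n\to\kappa$, and coefficients drawn from a bounded discrete-continuous mixture with continuous weight $D$, exponential growth is possible exactly when $\kappa D<1$.

## 1 Introduction

In many regression problems few coefficients matter in practice, although hardly any are exactly zero. The natural target of variable selection is then
$$S=\{j:|\beta_j|>\delta\}.$$
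For this quasi-sparse setting, Andrade and Fukumizu (2019) proposed a spike supported on $[-\delta,\delta]$ and a slab supported on its complement. They proved that, for fixed $d$, the Bayes factors for the true model grow exponentially in $n$.

Quasi-sparseness matters most when $d$ is large, because the small coefficients can then carry more variance than the noise. Their theorem does not cover this case, and their experiments suggest a difficulty. With $d=1000$, $n=100$ and $\delta=0.5$, the method selects about one variable when three are relevant. How much evidence for relevance do such data contain, and can one prior extract all of it?

We answer both questions for Gaussian designs, under the growth condition (2) below and without assuming sparseness.

- The evidence available about variable $j$ is bounded by an entropy increment $I_j$. The bound holds even for an oracle who knows the noise level and the unordered values of the other coefficients (Theorem 2).
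- With Dirichlet processes as spike and slab, the log Bayes factors equal $I_j+o(n)$ for all variables at once (Theorem 1 and Corollary 1).
- Under a regularity condition, this optimality persists for shrinking margins (Corollary 1). For independent covariates it reaches the scale $n^{-1/2}$ (Theorem 3).
- We bound $I_j$ for quasi-sparse vectors. For dense random vectors and independent covariates we compute its limit, which has a phase transition (Theorems 4 and 5).

The main difficulty is the third point. Learning the coefficient values changes the log marginal likelihood by an amount that we control only up to an error larger than $\sqrt n$, while the log Bayes factors of interest can be logarithmic or bounded. We use optimal transport to find a direction in which the marginal likelihood falls at the optimal rate over a long distance. Convexity then gives the same rate over arbitrarily short distances.

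Section 2 reviews earlier work, and Section 3 defines the prior. Section 4 proves the results on Bayes factors, Section 5 evaluates the growth rate, and Section 6 concludes. The lemmas are in the appendices.

## 2 Related work

High-dimensional selection consistency is known for many priors (Johnson and Rossell, 2012; Narisetty and He, 2014; Castillo et al., 2015; Yang et al., 2016). In these results the unselected coefficients are zero or have vanishing total effect. The Bernstein–von Mises theorems for single coefficients of Yang (2019), Castillo et al. (2024) and Chen et al. (2025) rely on contraction of the nuisance posterior. We require no such contraction.

For dense nuisance coefficients of bounded norm, Bradic et al. (2022) obtained minimax testing rates and showed the role of a sparse precision matrix. Our bounds adapt to the individual coefficient vector, have sharp constants and allow a growing norm.

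The closest Bayesian result is that of Sáenz and Sur (2026). By leaving one variable out, as we also do, they find the limiting posterior marginals in generalized linear models. They assume $d\asymp n$, independent Gaussian covariates and a fixed strongly log-concave product prior. Their limits depend on the mismatch between prior and truth, and they do not treat Bayes factors or optimality.

Several ingredients come from elsewhere.

- The oracle who knows the unordered parameters belongs to compound decision theory (Robbins, 1951). Imitating it with a nonparametric prior is studied by Weinstein et al. (2026) and, for estimation of normal means, by Ignatiadis and Kankanala (2026). Lemma 3 is a bound in this tradition.
- MacLehose et al. (2007) placed Dirichlet processes on regression coefficients.
- For a known alternative, Grünwald et al. (2024) identified conditional mutual information as the optimal growth rate of evidence against conditional independence.
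- The threshold $\kappa D=1$ is the one found by Wu and Verdú (2012) for signal reconstruction.
- Lemma 5 combines the conditioning argument of Marton (1986) with a heat flow estimate in the style of Otto and Villani (2000).

## 3 Proposed method

We write $b$ for a generic coefficient vector and $\beta$ for the true one. Fix $\delta>0$, and let $H_0=[-\delta,\delta]$ and $H_1=\mathbb R\setminus H_0$. Let $g_0$ and $g_1$ be densities on $H_0$ and $H_1$ such that
$$g(t):=\tfrac12\{g_0(t)+g_1(t)\}\ge c/(1+t^2).$$
The spike and the marginal slab of Andrade and Fukumizu (2019) satisfy this. The model is $y=Xb+\epsilon$, with
$$
\begin{aligned}
&\epsilon\sim N(0,sI_n),\qquad s\sim\nu(s)\propto s^{-3/2}e^{-1/(2s)}1\{s\ge s_0\},\\
&\pi_{\rm rel}\sim{\rm Beta}(1,1),\qquad G_0\sim{\rm DP}(1,g_0),\qquad G_1\sim{\rm DP}(1,g_1),\\
&b_1,\dots,b_d\ \overset{\rm iid}{\sim}\ (1-\pi_{\rm rel})G_0+\pi_{\rm rel}G_1 .
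\end{aligned}
$$
The supports and the prior on models are theirs. We have made the spike and slab random, and truncated their variance prior at a constant $s_0>0$. The prior depends neither on $n$ nor on the design.

The mixture in the last line is a ${\rm DP}(2,g)$ (Ferguson, 1973). Hence the prior $\Pi$ of $b$ is a Pólya urn (Blackwell and MacQueen, 1973). Given $k$ other coefficients, $b_j$ copies each of them with probability $1/(k+2)$, and is a fresh draw from $g$ with probability $2/(k+2)$.

Let $\varphi_s$ be the $N(0,sI_n)$ density, and put
$$\Phi=\int\varphi_s\,\nu(s)\,ds,\qquad N_j(H)=\int 1\{b_j\in H\}\,\Phi(y-Xb)\,\Pi(db).$$
Each variable has prior odds one of being relevant. The Bayes factor for the true status of variable $j$ is therefore
$${\rm BF}_j=N_j(H_i)/N_j(H_{1-i}),\qquad\text{where }\beta_j\in H_i. \tag{1}$$

## 4 Asymptotic Bayes factors

### 4.1 Assumptions and benchmark

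The data are $y=X\beta+\epsilon$ with $d\ge2$. The rows of $X$ are independent $N(0,\Sigma)$, the noise is $N(0,\sigma^2I_n)$ and independent of $X$, and $s_0\le\sigma^2\le C_0$. We consider two settings.

**(D1)** $\Sigma=I_d$ and $\beta$ is fixed.

**(D2)** The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and each row of $\Sigma^{-1}$ has at most $C_0$ nonzero entries. The vector $\beta$ is a uniformly random permutation of a fixed vector, independent of $X$ and $\epsilon$.

Setting (D2) includes the autoregressive covariances used by Andrade and Fukumizu (2019). In it, everything concerning variable $j$ is conditional on $\beta_j$.

Write $\|\cdot\|$ for the Euclidean norm, $L=\log(nd)$ and $B^2=1+\|\beta\|^2$. Let $n_*=n$ in (D1) and $n_*=n+d$ in (D2). We assume throughout that
$$R:=L^2\big\{(nB^2)^{1/3}+\sqrt{n_*}\big\}=o(n),\qquad\text{and put }u:=\sqrt{R/n}. \tag{2}$$
In (D1) this holds if $\log d\le n^a$ and $\|\beta\|\le n^{1-4a}$ for some $a\in(0,1/4)$. In (D2) it holds if $d\le n^{2-a}$ and $\|\beta\|\le n^{1-a}$.

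The constants $c,C$ may change from line to line, and $n$ is large. A bound holds *with overwhelming probability* (w.o.p.) if, for every fixed $K$, it holds with probability at least $1-e^{-KL}$, with constants depending only on $K$, $C_0$ and the prior. This property survives a union bound over $e^{CL}$ events. By chi-square tail bounds, the event
$$\mathcal G=\{y\text{ and all columns of }X\text{ have norm at most }(nd)^3\}$$
holds w.o.p.

**Leaving one variable out.** Fix $j$. Let $x$ be column $j$ of $X$, and let $W$ contain the other columns. Then
$$x=W\lambda+\sqrt\omega\,z,\qquad\omega=1/(\Sigma^{-1})_{jj},$$
where $z\sim N(0,I_n)$ is independent of $W$. The vector $\lambda$ has at most $C_0$ nonzero entries, all bounded. Put $w=y-\beta_jx$. Then $z$ is independent of $(W,w)$, and
$$y-Xb=w-W(b_{-j}+t\lambda)-\sqrt\omega\,tz,\qquad t=b_j-\beta_j. \tag{3}$$
The marginal likelihood without variable $j$ is the probability density
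$$Q(r)=\int\Phi(r-Wb_{-j})\,\Pi(db).$$

**The oracle.** Let $\theta$ list the other $d-1$ true coefficients, and let $\theta^\pi$ be a uniformly random arrangement of them. With an independent $\xi\sim N(0,I_n)$, define
$$w_s=W\theta^\pi+\sqrt s\,\xi,\qquad p_s(r)=\mathbb E_\pi\,\varphi_s(r-W\theta^\pi),\qquad h(s)=-\mathbb E\log p_s(w_s).$$
Thus $p_s$ is the density of $w_s$ given $W$, and $h(s)$ is its conditional entropy. Our benchmark and the squared margin are
$$I_j(v)=h(\sigma^2+v)-h(\sigma^2),\qquad v_j=\omega\,(|\beta_j|-\delta)^2 .$$

By de Bruijn's identity (Cover and Thomas, 2006), $2h'(s)$ is the mean Fisher information of $p_s$. It is nonincreasing in $s$ and at most $n/s$. So $I_j$ is increasing and concave, and $I_j(v)\le\frac n2\log(1+v/\sigma^2)$. We define the effective Fisher information
$$J_j=2I_j(u)/u\le n/s_0 .$$

In (D1), putting $\beta_{-j}$ in random order does not change the law of any statistic that is symmetric in the columns of $W$. The posterior of $b_j$ is such a statistic. In all proofs we may therefore take $\beta_{-j}=\theta^\pi$. Then $(W,w-\sqrt\omega\,tz)$ has the law of $(W,w_{\sigma^2+\omega t^2})$.

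Let $P_t$ be the law of the data under coefficients $(\beta_j+t,\ \theta^\pi-t\lambda)$ and noise variance $\sigma^2+\omega t^2$. The true law is $P_0$, and
$$\ell^*(t):=\log\frac{dP_t}{dP_0}=\log\frac{p_{\sigma^2+\omega t^2}(w-\sqrt\omega\,tz)}{p_{\sigma^2}(w)},\qquad\mathbb E\,\ell^*(t)=-I_j(\omega t^2). \tag{4}$$
So $I_j(v_j)$ is the Kullback–Leibler divergence from the truth to an alternative whose $j$-th coefficient lies on the threshold.

### 4.2 Growth of the Bayes factors

**Theorem 1.** *Assume (2) and either (D1) or (D2). Then w.o.p., for all $j$ simultaneously:*

*(a) $\log{\rm BF}_j\ge I_j(v_j)-CR$.*

*(b) If $v_j\le u/2$, then $\log{\rm BF}_j\ge\frac12J_jv_j-C\big(L+\sqrt{nLv_j}+nuv_j\big)$.*

The error in (b) shrinks with the margin, so the bound remains useful when $I_j(v_j)$ is much smaller than $R$.

*Proof.* It suffices to treat one $j$, which we drop from $I_j$ and $J_j$. Lemmas 3 and 4 and Markov's inequality give, w.o.p.,
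$$\log Q(w)\ge-h(\sigma^2)-CR. \tag{5}$$
For any probability density $Q'$ that depends only on $W$, we have $\mathbb E[Q'(w_s)/p_s(w_s)]=1$. Hence, by Lemma 4, for each $s\in[s_0,e^{CL}]$, w.o.p.,
$$\log Q'(w_s)\le-h(s)+CR. \tag{6}$$

Let $v\le n^3$, and let $H$ be any set on which $\omega(b_j-\beta_j)^2\ge v$. We bound $N_j(H)/Q(w)$. By Lemma 2(i), the numerator of (1) is at least $e^{-CL}Q(w)$ on $\mathcal G$. The theorem therefore follows by taking $H$ to be the false region and $v=v_j$.

With $M$ as in Lemma 2, let $N_{\rm in}$ be the part of $N_j(H)$ from $\|b\|_\infty\le M$. By Lemma 2(iii), the remaining part is w.o.p. at most $e^{-2nL}Q(w)$. This is negligible, since $I(v)\le2nL$, and $Jv\le n$ in case (b).

**Upper bound for large margins.** Choose $e^{CL}$ points $\beta_j+t_k$ that form an $(nd)^{-4}$-net of $H\cap[-M,M]$ and lie in that set. On $\mathcal G$, Lemma 1(i) gives
$$N_{\rm in}\le C\sum_kQ(w-t_kx).$$
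Apply (6) with $Q'=Q(\cdot-t_kW\lambda)$ and $s=\sigma^2+\omega t_k^2\ge\sigma^2+v$. A union bound and (5) give, w.o.p.,
$$N_j(H)/Q(w)\le\exp\{-I(v)+CR\}. \tag{7}$$
This proves (a).

**Upper bound for small margins.** Shifting the mean of $z$ gives, for vectors $r,a$ and $\tau\ne0$,
$$\mathbb E_z\big[\Phi(r-\tau z)\,e^{-a^Tz/\tau}\big]=e^{\|a\|^2/(2\tau^2)}\,(\Phi*\varphi_{\tau^2})(r+a). \tag{8}$$
Let $0<v\le u/2$, and let $a$ be a function of $(W,w)$. Define $\tilde N$ by inserting the factor $e^{-a^Tz/(\sqrt\omega t)}$ into the integral $N_{\rm in}$. On the domain of integration, $v\le\omega t^2\le e^{CL}$. By (3), (8), Lemma 1(ii) and Lemma 2(ii), w.o.p.,
$$\mathbb E_z\tilde N\le\exp\{\|a\|^2/(2v)+CL\}\,Q(w+a).$$
Also $|a^Tz|\le C\|a\|\sqrt L$ w.o.p. Markov's inequality now gives, w.o.p.,
$$\log\frac{N_{\rm in}}{Q(w)}\le\frac{\|a\|^2}{2v}+C\|a\|\sqrt{L/v}+CL+\log\frac{Q(w+a)}{Q(w)} .$$

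Take $a=vf$, with $f$ from Lemma 5. The right side is at most
$$\tfrac v2(J+Cnu)+C\sqrt{nLv}+CL-v(J-Cnu),$$
which proves (b). For $v=0$, use the same argument with $a=0$. ∎

### 4.3 Optimality

Any measure of evidence can be inflated, so a comparison requires control of misleading evidence. Call a statistic $T\ge0$ *$A$-valid for $j$* if $\mathbb ET\le A$ under every fixed parameter $(\beta',\sigma')$ with $|\beta'_j|=\delta$ and $\|\beta'\|\le n^2$. For example, a test of level $\alpha$ at the threshold, divided by $\alpha$, is $1$-valid.

**Theorem 2.** *Assume (2) and either (D1) or (D2).*

*(a) Both $1_{\mathcal G}N_j(H_1)/N_j(H_0)$ and $1_{\mathcal G}N_j(H_0)/N_j(H_1)$ are $(nd)^C$-valid for $j$.*

*(b) Let $T$ be $A$-valid for $j$ and, in (D1), symmetric in the other covariates. Then*
$$\mathbb E\log T\le I_j(v_j)+\log A,\qquad\text{and w.o.p.}\quad\log T\le I_j(v_j)+\log A+CR.$$

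The statistic in (b) may be designed with knowledge of $\beta_j$, $\theta$, $\sigma$ and $\Sigma$.

*Proof.* (a) Define $w$ using $\beta'$. Both $H_0$ and $H_1$ have $\beta_j'$ in their closure. By Lemma 2(i), both statistics are at most $1_{\mathcal G}e^{CL}N_j(\mathbb R)/Q(w)$.

Use (3), (8) with $a=0$, Lemma 1(ii) and Lemma 2(ii). They show that the part of $1_{\mathcal G}N_j(\mathbb R)/Q(w)$ from $\|b\|_\infty\le M$ has mean at most $e^{CL}$. Lemma 2(iii) bounds the rest.

(b) Choose $t$ with $|\beta_j+t|=\delta$ and $\omega t^2=v_j$. Then $P_t$ is a mixture of laws covered by the definition of validity. Hence $\mathbb E[Te^{\ell^*(t)}]\le A$. Jensen's inequality and (4) give the first claim. Markov's inequality and Lemma 4 give the second. ∎

We call a sequence of variables $j=j_n$ *regular* if
$$\liminf J_j/n>0\qquad\text{and}\qquad2I_j'(0)/J_j\to1 .$$
Given the first condition, the second holds for most noise levels, whatever $\theta$ is. Indeed, $2h'(\sigma^2+u)\le J_j\le2h'(\sigma^2)$ and
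$$\int_{s_0}^{C_0}\{2h'(s)-2h'(s+u)\}\,ds\le nu/s_0 .$$
So $2I_j'(0)-J_j\le n\sqrt u$ outside a set of values of $\sigma^2$ with Lebesgue measure at most $\sqrt u/s_0$.

**Corollary 1.** *Assume (2) and either (D1) or (D2). Let $p(S\mid y,X)$ be the posterior probability of the true relevant set.*

*(i) W.o.p.,*
$$\max_j\big|\log{\rm BF}_j-I_j(v_j)\big|\le CR,\qquad\Big|\log\{1-p(S\mid y,X)\}+\min_jI_j(v_j)\Big|\le CR .$$

*(ii) For each $c_1>0$ there is $C_1$ such that $p(S\mid y,X)\to1$ in probability whenever $\min_jJ_j\ge c_1n$ and $\min_j\big||\beta_j|-\delta\big|\ge C_1\sqrt{L/n}$.*

*(iii) If $j$ is regular and $nv_j/L\to\infty$, then $\log{\rm BF}_j/I_j(v_j)\to1$ in probability.*

*Proof.* Part (i) follows from Theorems 1(a) and 2, together with
$$\max_j(1+{\rm BF}_j)^{-1}\le1-p(S\mid y,X)\le\sum_j(1+{\rm BF}_j)^{-1}.$$

For (ii), if $v_j\ge u/2$, then $I_j(v_j)\ge uJ_j/4$, which is of larger order than $R=nu^2$. If $v_j\le u/2$, use Theorem 1(b) with $C_1$ large. In both cases $\log{\rm BF}_j\ge2L$ w.o.p., and we sum over $j$.

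For (iii), regularity and concavity give $I_j(v)\sim J_jv/2$ uniformly for $0<v\le u/2$. So the same two cases give $\log{\rm BF}_j\ge(1-o(1))I_j(v_j)$ w.o.p., and $I_j(v_j)/L\to\infty$. By Theorem 2, the nonnegative variable $\log(1+1_{\mathcal G}{\rm BF}_j)$ has mean at most $I_j(v_j)+CL$. These two bounds force its ratio to $I_j(v_j)$ to converge to one. ∎

### 4.4 The scale $n^{-1/2}$

Condition the prior on the event that $b_j$ is not tied to another coefficient. Then $b_j$ has prior $g$, independently of $b_{-j}$. Its posterior density is proportional to $g(b_j)Q(y-b_jx)$. Let $\hat\beta_j$ be the median of this posterior.

**Theorem 3.** *Assume (2) and (D1). Let $j$ be regular and $\log g$ uniformly continuous. Then the total variation distance between this posterior and $N(\hat\beta_j,1/J_j)$ tends to zero in probability. Moreover, $\hat Z=\sqrt{J_j}(\hat\beta_j-\beta_j)$ converges in law to $N(0,1)$, and under $P_0$, for every fixed $m$,*
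$$\ell^*(m/\sqrt{J_j})=m\hat Z-m^2/2+o_P(1).$$

Central credible intervals thus have asymptotically correct coverage. The last display shows that $1/J_j$ is the information bound even for the oracle. The condition on $g$ holds when a truncated normal spike and a truncated Cauchy slab are matched at $\pm\delta$.

*Proof.* Here $\omega=1$, $\lambda=0$ and $z=x$. Let $\mathcal D$ be the event of Lemma 5, and set $f=0$ outside it. For $t=m/\sqrt J$, define
$$\ell(t)=\log\frac{Q(w-tz)}{Q(w)},\qquad Z=\frac{f^Tz}{\sqrt J},\qquad U=\ell^*(t)-\ell(t),\qquad V=\ell(t)-mZ+\frac{m^2}2 .$$

**Two exponential moments.** Suppose $t^2\le u/2$. Use (8) with $a=t^2f$, Lemma 1(ii), Lemma 5 and $J\ge cn$. On $\mathcal D$ they give
$$\mathbb E_ze^V\le\exp\Big\{\frac{m^2}2\Big(\frac{\|f\|^2}J-1\Big)+Cum^2\Big\}\le e^{C'um^2}. \tag{9}$$
Under $P_t$, the vector $z$ is independent of $(W,w')$, where $w'=w-tz$. So Lemma 1(ii) gives
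$$\mathbb Ee^U=\mathbb E_{P_t}\big[Q(w'+tz)/Q(w')\big]\le(1+t^2/s_0)^{3/2}.$$

**Local expansion.** Fix $m$. By (4) and regularity, $\mathbb E(U+V)=m^2/2-I(t^2)\to0$. Since $\mathbb Ee^{\ell^*(t)}=1$, Jensen's inequality gives
$$\mathbb E[U+V;\mathcal D^c]\le P(\mathcal D^c)\{m^2/2-\log P(\mathcal D^c)\}\to0 .$$
Consequently,
$$\mathbb E\big[(e^U-1-U)+(e^V-1-V);\,\mathcal D\big]\le o(1).$$
Both summands are nonnegative, so $U\to0$ and $V\to0$ in probability.

By (9), it follows that $1_{\mathcal D}e^V\to1$ in mean. The first inequality in (9) with $m=1$, together with $\|f\|^2/J\le1+o(1)$, then forces $\|f\|^2/J\to1$ in probability. Hence $Z$ converges in law to $N(0,1)$.

**Integration.** For fixed $A$, (9) and dominated convergence give
$$\mathbb E\Big[\int_{m^2\le uJ/2}\big|e^{\ell(m/\sqrt J)}-e^{mZ-m^2/2}\big|\,dm;\ \mathcal D,\ |Z|\le A\Big]\le\int_{m^2\le uJ/2}e^{A|m|-m^2/2}\,\mathbb E\big[|e^V-1|;\mathcal D\big]\,dm\to0 .$$
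On this range, $g(\beta_j+t)/g(\beta_j)\to1$ uniformly.

For the remaining range, put $H=\{b_j:(b_j-\beta_j)^2>u/2\}$. A fresh draw has prior probability $2/(d+1)$, and $g(\beta_j)\ge e^{-CL}$. So (7) gives, w.o.p.,
$$\sqrt J\int_{t^2>u/2}\frac{g(\beta_j+t)}{g(\beta_j)}e^{\ell(t)}dt\le e^{CL}\frac{N_j(H)}{Q(w)}\le e^{-uJ/4+CR}\to0 .$$
Thus the posterior of $m$ approaches $N(Z,1)$ in total variation, and its median is $\hat Z=Z+o_P(1)$. The expansion of $\ell^*$ is the statement $U+V\to0$. ∎

## 5 Evaluation of the growth rate

### 5.1 Quasi-sparse coefficients

Let $\beta_{>k}$ be $\beta$ with its $k$ entries of largest magnitude removed, and put
$$\sigma_k^2=\big(\sigma^2+\lambda_{\max}(\Sigma)\|\beta_{>k}\|^2\big)\,d^{2k/n}.$$

**Theorem 4.** *In (D1) and (D2), for all $j$, $v\ge0$ and $0\le k\le d$,*
$$\frac n2\log\Big(1+\frac v{\sigma_k^2}\Big)\le I_j(v)\le\frac n2\log\Big(1+\frac v{\sigma^2}\Big).$$

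*Proof.* The upper bound was noted above. Revealing the positions of the $k$ largest entries of $\theta$ lowers $h(\sigma^2)$ by at most $k\log d$. The Gaussian maximum entropy bound then gives $h(\sigma^2)\le\frac n2\log(2\pi e\sigma_k^2)$.

Write ${\rm Ent}$ for entropy. For each $W$, the entropy power inequality (Cover and Thomas, 2006) gives
$${\rm Ent}(p_{\sigma^2+v})-{\rm Ent}(p_{\sigma^2})\ge\frac n2\log\big(1+2\pi ev\,e^{-2{\rm Ent}(p_{\sigma^2})/n}\big).$$
The right side is convex and decreasing in ${\rm Ent}(p_{\sigma^2})$. Averaging over $W$ completes the proof. ∎

Suppose $k\log d=O(n)$ and $\|\beta_{>k}\|=O(1)$ for some $k$. Then $\min_jJ_j\ge cn$, and Corollary 1(ii) gives selection consistency at margin $C_1\sqrt{\log(nd)/n}$. The small coefficients may all be nonzero and may carry more variance than the noise.

If $k\log d=o(n)$ and $\|\beta_{>k}\|\to0$, the two bounds agree to first order and every variable is regular.

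### 5.2 Dense coefficients

Let $\Gamma=(1-D)\Gamma_a+D\Gamma_c$. Here $\Gamma_a$ has finite support, and $\Gamma_c$ has a bounded, piecewise continuous density with compact support. The weight $D\in[0,1]$ is the Rényi information dimension of $\Gamma$.

**Theorem 5.** *Let $\Sigma=I_d$ and $d/n\to\kappa\in(0,\infty)$, and draw the entries of $\beta$ independently from $\Gamma$. For fixed $\sigma^2$ and $v$,*
$$\max_j\Big|\frac{I_j(v)}n-\frac{(1-\kappa D)_+}2\log\Big(1+\frac v{\sigma^2}\Big)\Big|\to0\quad\text{in probability.}$$
*Both $J_j/n$ and $2I_j'(0)/n$ converge in the same sense to $(1-\kappa D)_+/\sigma^2$.*

Section 4 applies conditionally on $\beta$. If $\kappa D<1$ and $\Gamma$ has no mass near $\pm\delta$, the posterior odds of the true model grow exponentially. If $\kappa D\ge1$, no symmetric $e^{o(n)}$-valid statistic grows exponentially. For example, with $d=10n$ and $D=0.01$, the exponent is 90% of its value when all other coefficients are known.

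*Proof.* **Reduction to a known distribution.** Changing one entry of $\theta$ changes $h(s)$ by at most $\log d$. Indeed, revealing its position lowers the entropy by at most $\log d$, and the remaining entropy does not depend on its value. So it suffices to treat one $j$, and the Efron–Stein inequality gives ${\rm Var}\,h(s)\le d\log^2d$.

Let $\bar p_s$ be the average of $p_s$ over $\theta$, with conditional entropy $\bar h(s)$. By Lemma 3,
$$0\le\bar h(s)-\mathbb Eh(s)=\mathbb E\,{\rm KL}(p_s\|\bar p_s)\le\mathbb E\,{\rm KL}(p_s\|Q)\le CR=o(n).$$
It remains to evaluate the mutual information
$$\bar I=\bar h(\sigma^2+v)-\bar h(\sigma^2)={\rm MI}(z;w'\mid W),\qquad w'=w+\sqrt v\,z .$$

**Upper bound.** Approximate the density of $\Gamma_c$ from below by smooth bumps. This gives $\Gamma=D'\Gamma'+(1-D')\Gamma''$, where $D'$ is arbitrarily close to $D$ and $\Gamma'$ has finite Fisher information $F$. Reveal which coefficients come from $\Gamma''$, and their values. This information is independent of $z$, so it cannot decrease $\bar I$.

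Let $W'$ contain the remaining columns. Zamir (1998) showed that if a vector has Fisher information matrix $\mathcal J$, its image under a matrix $A$ of full row rank has information at most $(A\mathcal J^{-1}A^T)^{-1}$. At noise variance $s$ this bound is $(W'W'^T/F+sI_n)^{-1}$. By the Marchenko–Pastur law, its mean trace divided by $n$ tends to $(1-\kappa D')_+/s$. Integrate de Bruijn's identity and let $D'\to D$.

**Lower bound.** Assume $\kappa D<1$. Let $\Lambda$ record, for each coefficient, either its atom or the label "continuous". The chain rule gives
$$\bar I\ge{\rm MI}(z;w'\mid W,\Lambda)-{\rm Ent}(\Lambda\mid W,w').$$
Subtract the contribution of the atoms and project orthogonally to the continuous columns. This shows that the first term is at least $\frac n2(1-\kappa D-o(1))\log(1+v/\sigma^2)$. We show that the second term is $o(n)$.

Fix $\alpha\in(\kappa D,1)$. Let $\mathcal T$ be the set of vectors with entries in the support of $\Gamma$, at most $\alpha n$ of which are not atoms. For $0<\eta<1$, it has an $\eta\sqrt d$-net of size at most $C^n\eta^{-\alpha n}$. Let $\hat b$ minimize $\|w'-Wb\|$ over $\mathcal T$.

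With probability tending to one, $\beta_{-j}\in\mathcal T$, $\|W\|_{\rm op}\le C\sqrt n$ and $\|W(\hat b-\beta_{-j})\|\le C\sqrt n$. The net point $b$ nearest to $\hat b$ then satisfies $\|W(b-\beta_{-j})\|\le C\eta n$. For fixed $b$ with $\|b-\beta_{-j}\|\ge\zeta\sqrt d$, this inequality has probability at most $(C\eta/\zeta)^n$. For each $\zeta>0$, the union bound over the net tends to zero when $\eta$ is small enough. Hence $\|\hat b-\beta_{-j}\|^2/d\to0$ in probability.

Label each coordinate of $\hat b$ by an atom if it lies within $\varepsilon_n$ of that atom, and as continuous otherwise. If $\varepsilon_n\to0$ slowly enough, the expected fraction of wrong labels tends to zero. Fano's inequality, applied to each coordinate, gives ${\rm Ent}(\Lambda\mid W,w')=o(n)$.

**Derivatives.** The function $h$ does not involve $s_0$, so the limit holds at every positive noise variance. Concave functions converging to a differentiable limit have converging derivatives and local difference quotients. This proves the last claim. ∎

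## 6 Conclusions

For the Gaussian designs considered here, one entropy function determines the evidence available about practical relevance. A disjunct support prior attains it if the shapes of its spike and slab are learned. The proofs use neither sparseness nor consistent estimation of the whole coefficient vector.

The results concern the exact posterior, and we make no claim about the cost of computing it. For correlated covariates we need a sparse precision matrix and randomly ordered coefficients. Fixed orderings under correlation, non-Gaussian designs, and sharp small-margin results when $J_j=o(n)$ are not covered.

## Appendix A: Properties of the prior

**Lemma 1.**

*(i) $\Phi(r+k)\ge c\,\Phi(r)$ whenever $\|k\|\le n^{-1/2}$.*

*(ii) $\Phi*\varphi_v\le(1+v/s_0)^{3/2}\,\Phi$ for $v>0$.*

*(iii) $\Phi\ge cn^{-1}s^{-1/2}\varphi_s$ for $s\ge s_0$.*

*(iv) $\log Q(r)+\|r\|^2/(2s_0)$ is convex.*

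*Proof.* (i) Since $\|r+k\|^2\le(1+1/n)\|r\|^2+(n+1)\|k\|^2$, we have $\varphi_{(1+1/n)s}(r+k)\ge c\varphi_s(r)$ for $s\ge s_0$. Integrate, using $\nu((1+1/n)s)\ge c\nu(s)$.

(ii) Use $\varphi_s*\varphi_v=\varphi_{s+v}$ and $\nu(s)\le(1+v/s_0)^{3/2}\nu(s+v)$.

(iii) For $s'\in[s,(1+1/n)s]$ we have $\varphi_{s'}\ge e^{-1/2}\varphi_s$. Integrate over this interval.

(iv) The function $Q(r)e^{\|r\|^2/(2s_0)}$ is a mixture of log-convex functions. ∎

**Lemma 2.** *Let $\Sigma$ be as in (D1) or (D2), let $\|\beta\|\le n^2$, and let $\sigma$ be arbitrary. There is $M=e^{CL}$ such that the following hold.*

*(i) On $\mathcal G$, $N_j(H_i)\ge e^{-CL}Q(w)$ if $\beta_j$ lies in the closure of $H_i$.*

*(ii) If the columns of $W$ have norm at most $(nd)^3$, then for all $r$,*
$$\int_{\|b\|_\infty\le M}\Phi\big(r-W\{b_{-j}+(b_j-\beta_j)\lambda\}\big)\,\Pi(db)\le e^{CL}Q(r).$$

*(iii) $\mathbb E\big[1_{\mathcal G}\,Q(w)^{-1}\int_{\|b\|_\infty>M}\Phi(y-Xb)\,\Pi(db)\big]\le e^{-3nL}$.*

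*Proof.* (i) Given $b_{-j}$, with probability at least $e^{-CL}$ the coefficient $b_j$ is a fresh draw in $H_i$ within $(nd)^{-4}$ of $\beta_j$. Lemma 1(i) then gives $\Phi(y-Xb)\ge c\Phi(w-Wb_{-j})$.

(ii) Let $\mathcal K$ be the support of $\lambda$, and put $b^\circ=b_{-j}+(b_j-\beta_j)\lambda$. Redraw the coordinates of $b_{-j}$ in $\mathcal K$ from their prior given the coordinates outside $\mathcal K\cup\{j\}$. The result $b'$ has the prior law of $b_{-j}$.

Suppose $\|b\|_\infty\le M$. Since $|\mathcal K|\le C_0$ and $\|b^\circ\|_\infty\le e^{CL}$, fresh draws give $\|b'-b^\circ\|_1\le(nd)^{-4}$ with conditional probability at least $e^{-CL}$. On this event $\Phi(r-Wb')\ge c\Phi(r-Wb^\circ)$. Take expectations.

(iii) With prior probability at least $e^{-CL}$, all entries of $b_{-j}$ are tied at a value of magnitude at most $(nd)^{-5}$. On $\mathcal G$ we have $\|w\|\le e^{CL}$. Lemma 1(i) and (iii) therefore give $Q(w)\ge e^{-CL}\Phi(w)\ge e^{-CnL}$.

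Take $M\ge2n^2$. If $\|b\|_\infty>M$, then $y-Xb$ has independent normal entries of variance at least $cM^2$. Since $\Phi$ integrates to one, $\mathbb E\Phi(y-Xb)\le(C/M)^n$. Choose $M$ to be a large enough power of $nd$. ∎

**Lemma 3.** *Under the assumptions of Section 4.1, $\mathbb E[p_s(w_s)/Q(w_s)]\le e^{CR}$ for $s_0\le s\le e^{CL}$.*

*Proof.* Put $\eta=(nB^2)^{-1/3}$ and $\zeta=(nd)^{-1/2}$. Partition the line into $[-\zeta,\zeta]$ and the intervals $\pm(\zeta(1+\eta)^l,\zeta(1+\eta)^{l+1}]$, $l\ge0$. Let $\mathcal C_1,\dots,\mathcal C_m$ be the cells containing entries of $\theta$, with counts $d_1,\dots,d_m$. Then $m\le CL/\eta$, and each cell has $g$-mass at least $e^{-CL}$.

Draw one value from $g$ conditioned on each cell. Let $\tilde\theta$ replace every entry of $\theta$ by the value drawn for its cell. Then
$$\|\tilde\theta-\theta\|^2\le\eta^2B^2+4/n\le CR/n .$$

Under the urn, a given partition of the $d-1$ coordinates into blocks of sizes $d_l$ has probability $2^m\prod_l(d_l-1)!/d!$. The block values are independent draws from $g$. There are $(d-1)!/\prod_ld_l!$ assignments of coordinates to cells with these counts. So the prior of $b_{-j}$ dominates the law of $\tilde\theta^\pi$ times
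$$\frac{2^m}d\prod_l\frac{g(\mathcal C_l)}{d_l}\ge e^{-CLm}\ge e^{-CR}.$$

By Lemma 1(iii), $Q\ge e^{-CR}\,\mathbb E_{\tilde\theta,\pi}\varphi_s(\cdot-W\tilde\theta^\pi)$. Joint convexity of $(p,q)\mapsto p^2/q$ gives
$$\mathbb E\int\frac{p_s^2}Q\le e^{CR}\,\mathbb E\exp\big\{\|W(\theta-\tilde\theta)^\pi\|^2/s\big\}\le e^{CR}(1-CR/n)^{-n/2}.$$
The claim follows from $R=o(n)$. ∎

## Appendix B: Asymptotic results

Both lemmas use the assumptions of Section 4.1.

**Lemma 4.** *Let $s_0\le s\le e^{CL}$ and $F=-\log p_s(w_s)$. For $q\ge2$, the $q$-th moment norm satisfies*
$$\|F-h(s)\|_{L^q}\le C\sqrt{qn_*}\,(q+L).$$
*In particular, $|F-h(s)|\le CR$ w.o.p.*

*Proof.* Consider the Doob martingale of $F$ that first reveals the positions of $\theta_1,\theta_2,\dots$, and then the rows of $(W,\xi)$. Martingale differences satisfy $\|\sum D_i\|_{L^q}^2\le(q-1)\sum\|D_i\|_{L^q}^2$ (Rio, 2009). So it suffices to bound each difference by $C(q+L)$.

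**Rows.** Let $F^{(i)}$ be $F$ computed without row $i$. Then $F-F^{(i)}=-\log\psi(w_{s,i})$, where $\psi$ is the density of $w_{s,i}$ given $W$ and the other entries of $w_s$. We have $\psi\le(2\pi s_0)^{-1/2}$, and for $a>0$,
$$P\{\psi(w_{s,i})\le e^{-a}\}\le2e^{-a/2}+P\{|w_{s,i}|>e^{a/2}\}\le e^{CL-a/2}.$$
Thus $\|F-F^{(i)}\|_{L^q}\le C(q+L)$. Given the positions, the rows are independent and $F^{(i)}$ does not depend on row $i$. The difference for that row therefore has norm at most $2\|F-F^{(i)}\|_{L^q}$.

**Positions.** In (D1) these differences vanish by symmetry. In (D2), let $F^{kl}$ be $F$ after the positions of $\theta_k$ and $\theta_l$ are exchanged. The $k$-th difference is an average over $l\ge k$ of conditional expectations of $F-F^{kl}$.

Let $F^\circ$ be minus the log density of $w_s$ given $W$ and these two positions, evaluated at $w_s$. It is unchanged by the exchange. Moreover, $F-F^\circ\le2\log d$ and $\mathbb Ee^{F^\circ-F}\le1$. Hence $\|F-F^{kl}\|_{L^q}\le2\|F-F^\circ\|_{L^q}\le C(q+L)$.

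The last claim follows from Markov's inequality with $q$ a large multiple of $L$. ∎

**Lemma 5.** *There are an event $\mathcal D$ that holds w.o.p. and a vector $f$, both determined by $(W,w)$, such that on $\mathcal D$,*
$$\|f\|^2\le J_j+Cnu,\qquad\log\frac{Q(w+vf)}{Q(w)}\le-v\,(J_j-Cnu)\quad\text{for all }0\le v\le u/2 .$$

*Proof.* **A transport inequality.** Let $\mu$ have a bounded density and finite second moment, and put $\mu_t=\mu*\varphi_t$. This curve solves the continuity equation with velocity $-\frac12\nabla\log\mu_t$. Its speed in the quadratic Wasserstein distance $\mathcal W$ is at most the $L^2(\mu_t)$ norm of that velocity (Ambrosio et al., 2008, Theorem 8.3.1). By de Bruijn's identity, the squared norm is $\frac12\frac d{dt}{\rm Ent}(\mu_t)$. Apply the Cauchy–Schwarz inequality on $[\varepsilon,u]$, use ${\rm Ent}(\mu_\varepsilon)\ge{\rm Ent}(\mu)$, and let $\varepsilon\to0$. This gives
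$$\mathcal W^2(\mu,\mu_u)\le\tfrac u2\{{\rm Ent}(\mu_u)-{\rm Ent}(\mu)\}. \tag{10}$$

**A nearby point of low marginal likelihood.** Fix $K\ge2$. By (6), for $C_1$ large, the open set
$$\mathcal U_W=\{r:\log Q(r)<-h(\sigma^2+u)+C_1R\}$$
contains $w_{\sigma^2+u}$ with probability at least $1-e^{-(K+1)L}$. Put
$$\rho^2=\tfrac u2\{I_j(u)+C_2R\},\qquad E=\{{\rm dist}(w,\mathcal U_W)\ge\rho\}.$$
We claim that $P(E)\le e^{-KL}$ when $C_2$ is large. Suppose not.

Let $w'=w+\sqrt u\,\xi'$, with a fresh standard normal vector $\xi'$. Let $\mu$ be the law of $w$ given $W$ and $E$, so that $\mu_u$ is the corresponding law of $w'$. Write $\bar{\mathbb E}$ for expectation given $E$.

By Hölder's inequality and Lemma 4 with $q=KL$, conditioning on $E$ changes the means of $\log p_{\sigma^2}(w)$ and $\log p_{\sigma^2+u}(w')$ by at most $CR$. Jensen's inequality gives $\bar{\mathbb E}\log P(E\mid W)\ge\log P(E)\ge-KL$. Since $\mu$ has density $p_{\sigma^2}1_E/P(E\mid W)$,
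$$\bar{\mathbb E}\,{\rm Ent}(\mu)=\bar{\mathbb E}\big[-\log p_{\sigma^2}(w)+\log P(E\mid W)\big]\ge h(\sigma^2)-CR.$$
Entropy is at most cross-entropy, so
$$\bar{\mathbb E}\,{\rm Ent}(\mu_u)\le\bar{\mathbb E}\big[-\log p_{\sigma^2+u}(w')\big]\le h(\sigma^2+u)+CR.$$

Every coupling moves the mass $\mu_u(\mathcal U_W)$ by a distance of at least $\rho$. Also $\bar{\mathbb E}\,\mu_u(\mathcal U_W)\ge1-e^{-L}\ge1-1/n$. Averaging (10) therefore gives
$$(1-1/n)\,\rho^2\le\tfrac u2\{I_j(u)+CR\}.$$
Since $I_j(u)\le n$, this is false for large $C_2$, and the claim follows.

**From long to short distances.** Let $\mathcal D$ be the event that $E$ fails and (5) holds. On $\mathcal D$, take the first vector $\Delta$ in an enumeration of $\mathbb Q^n$ with $\|\Delta\|<\rho$ and $w+\Delta\in\mathcal U_W$. Then
$$\log Q(w+\Delta)-\log Q(w)\le-I_j(u)+CR .$$
Since $I_j(u)\le nu/(2s_0)$ and $R=nu^2$, we also have $\|\Delta\|^2\le CR$. By Lemma 1(iv), for $0\le\tau\le1$,
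$$\log\frac{Q(w+\tau\Delta)}{Q(w)}\le\tau\log\frac{Q(w+\Delta)}{Q(w)}+\frac{\tau\|\Delta\|^2}{2s_0}\le-\tau\{I_j(u)-CR\}.$$
Taking $f=2\Delta/u$ and $\tau=2v/u$ gives both claims. ∎
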